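# Lower Bounds for Dual Shortest Path Tree Algorithms Based on Backward Star Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual ascent algorithms of Pallottino and Scutellà for the Shortest Path Tree problem inspect the network through a single operation: the minimum of price plus length over part of the backward star of a node. We count the calls to this operation, allowing randomisation and unlimited computation between calls. On a network with $n$ nodes and $m$ arcs, their global algorithms make $O(n^2)$ calls, at dual feasible prices, arranged in $O(n)$ synchronous sweeps. We prove that, for lengths of unrestricted size, either feasibility or synchrony alone makes this count optimal on dense networks. With feasible prices, $\Omega(m)$ calls are needed in the worst case, and $\Omega(n)$ sweeps are needed even on outerplanar networks. With arbitrary prices, the worst-case number of sweeps is $\Theta(1+\sqrt{m-n+1})$. If both restrictions are dropped, $O(n\log^4 n)$ expected calls suffice for real lengths, given an initial feasible price vector. The lower bounds use non-negative integer lengths of $O(n\log n)$ bits. All the bounds concern calls, not running time.

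**ACM–CR Subject Classification:** G.2.2 Network problems; F.2 Analysis of algorithms and problem complexity

**Keywords and phrases:** Shortest paths, dual algorithms, lower bounds, query complexity

## Introduction

A dual ascent algorithm for the Shortest Path Tree problem (SPT) raises a feasible vector of node prices until the tight arcs contain a spanning tree. Pallottino and Scutellà (1996) described a family of such algorithms and ordered its price updates by dominance. The weakest global update gives Dijkstra's algorithm (1959). The strongest one raises the prices further, but its guarantee is the same: at most $n-1$ iterations, in each of which every node outside the tree computes two minima over its entering arcs. It is natural to ask whether some update beyond this hierarchy has a better guarantee. Such an update might use random choices, remember every arc seen so far, or select the nodes to be examined.

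Here we answer this question for all algorithms which learn the network only through such minima. We refer to the computation of one minimum as a *call*, and to simultaneous calls at all the nodes, with a common price vector, as a *sweep*. The family has two characteristic features: its prices are dual feasible, and its calls form sweeps, which makes it suitable for parallel implementation. We determine what each feature costs.

If the prices must be feasible, then $\Omega(m)$ calls are necessary in the worst case, in whatever order they are made. Up to a constant factor, nothing is better than reading the arcs one at a time. Moreover, $\Omega(n)$ sweeps are necessary on outerplanar networks. If the prices are arbitrary but the calls form sweeps, then $\Theta(1+\sqrt{m-n+1})$ sweeps are necessary and sufficient. This improves on the family for sparse networks, while dense networks still require $\Omega(n^2)$ calls. Finally, if neither restriction is imposed, $O(n\log^4n)$ expected calls suffice for real lengths. As in the original family, this last algorithm starts from a given feasible price vector.

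The scope of these results should be made clear. They count calls, and a sequence of related calls can sometimes be answered faster than by scanning each star anew. Minima over forward stars are not among the operations allowed. The quadratic lower bounds and the lower bounds on sweeps use exponentially large lengths, so they limit strongly polynomial guarantees, which are the kind proved for the family.

Section 2 recalls the dual algorithms, defines the model and reviews related work. The lower bound for feasible prices is proved in Section 3, and the bounds on sweeps in Section 4. Section 5 presents the algorithm with a nearly linear number of calls.

## 2. Dual algorithms and backward star minima

Let $G=(N,A)$ be a simple directed graph with $N=\{1,\dots,n\}$, $m$ arcs, real lengths $l(i,j)$ and a root $r$. We assume that every node is reachable from $r$ and that no cycle has negative length. The *backward star* $BS(j)$ is the set of arcs entering $j$. We write $d(i,j)$ for the distance from $i$ to $j$, and $d(j)=d(r,j)$. SPT asks for a tree of shortest paths from $r$, together with the distances $d(j)$.

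A dual algorithm grows a partial shortest path tree $T=(N_T,A_T)$ from $r$ by *linking* new nodes to it. It keeps prices $\pi$ such that

(i) $\quad\pi(j)\le\pi(i)+l(i,j),\quad\forall\,(i,j)\in A$;

(ii) $\quad\pi(j)=\pi(i)+l(i,j),\quad\forall\,(i,j)\in A_T$.

A vector satisfying (i) is *feasible*, and one such vector is supplied at the start. In our lower bounds the lengths are non-negative and the vector supplied is zero.

For a node $j$ and a vector $x\in(\mathbb R\cup\{+\infty\})^N$, a *call* is the operation

$$\textit{findmin}(j,x):\qquad \gamma_j=\min\{x(i)+l(i,j):(i,j)\in BS(j)\}.$$

If $\gamma_j$ is finite, the call also returns the minimising arc with the smallest tail, and hence its length. Infinite entries of $x$ exclude tails from the minimum. A *sweep* consists of the calls *findmin*$(j,x)$ for all $j$, with the same $x$.

An algorithm knows $n$, $m$ and $r$, and obtains all further information through calls. Everything else it does is free. In the lower bounds it may also know $A$. When we say that a number of calls or sweeps is necessary, we refer to randomised algorithms which succeed with probability at least $2/3$ on each input. By Markov's inequality, the same order of growth then applies to the expected cost of algorithms which never fail.

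The algorithms in [Pallottino&Scutellà, 1996] fit this model. *Local_Dual*, a form of the Relaxation method (Bertsekas&Tsitsiklis, 1989), uses $x=\pi$. An iteration of *Global_Dual* uses $\pi$ restricted to $N_T$ (*bordermin*) and $\pi$ restricted to $N\setminus N_T$ (*externalmin*). As in their correctness proofs, we take both minima to be computed before the prices change. The threshold gap, all five global updates and the links depend only on the current prices and these answers. Thus *Global_Dual* needs at most $2(n-1)$ sweeps.

One of these updates, *selected_reprice*, may violate (i) on arcs entering the tree. To include it, we use a weak notion of feasibility. A call is *admissible* if the finite entries of $x$ can be completed to a real vector which satisfies (i) on every arc whose head is currently outside $T$. Prices are not required to increase, or to satisfy (ii), and the vectors used in different calls may be unrelated. All calls made by *Local_Dual* and *Global_Dual* are admissible. Note that $m+n$ admissible calls always suffice: keep the initial prices, and at each node exclude the returned tails one after another.

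A call is a weighted form of the *demand query* studied by Nisan (2019) for bipartite matching. He proved a lower bound for deterministic parallel algorithms, and observed that an unweighted search takes $O(n)$ queries. Blikstad et al. (2022) used cutting planes to obtain nearly linear query and communication bounds for matching. Their extensions to weighted problems depend on the size of the integer data, whereas the bound in Section 5 does not.

For shortest paths, Eppstein (2023) proved an $\Omega(n^3)$ bound for non-adaptive sequences of arc relaxations. Atalig et al. (2024) extended it to algorithms which may also perform certain simple comparisons. In those models the distances must be produced by relaxations, while here the use of the answers is unrestricted.

A sweep is a min-plus matrix-vector product. For ordinary linear systems, Dereziński, Epperly and Meyer (2026) proved that randomised algorithms need $n$ products when the transpose is unavailable. Theorem 4.1 is a counterpart for the Bellman equations, with a different proof. We know of no earlier publication of such a bound, or of a lower bound on calls which is caused by dual feasibility.

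## 3. A lower bound for dual feasible prices

The idea is to shorten one arc by a random amount. If the price of its tail is too high, the arc is not returned. If that price is too low, the call is not admissible. The range between these two cases will be too narrow to guess.

Given $k,p\ge1$, take nodes $v_1=r,v_2,\dots,v_{k+1}$ and *hubs* $h_1,\dots,h_p$. Let $w_i=6^{k+1-i}$. The *reference network* has the following arcs:

$$
\begin{aligned}
&l(v_i,v_{i+1})=2w_i,\quad l(v_{i+1},v_i)=0, && 1\le i\le k;\\
&l(v_i,h_c)=4w_i, && 1\le i\le k+1,\ \ 1\le c\le p;\\
&l(h_c,v_{k+1})=0, && 1\le c\le p.
\end{aligned}
$$

Thus $n=k+p+1$ and $m=kp+2(n-1)$.

Choose $q\in\{1,\dots,k\}$ and $c\in\{1,\dots,p\}$ uniformly and independently, and then choose $s$ uniformly in $\{1,\dots,w_q\}$. The random network $F(k,p)$ is obtained by lowering the length of $(v_q,h_c)$ to $s$. We call this arc the *shortcut*. All lengths are integers between $0$ and $4\cdot6^k$, and all cycles have positive length.

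**Property 3.1-** *Every shortest path from $r$ to a hub, or to a node $v_j$ with $j>q$, contains the shortcut.*

Proof:

Let $D_i=2(w_1+\dots+w_{i-1})$. Give price $D_i$ to $v_i$ and price $D_{k+2}$ to every hub. These prices are feasible in the reference network, since $D_{k+2}-D_i<4w_i$. Hence a path which avoids the shortcut and reaches one of the stated nodes has length at least $D_{q+1}=D_q+2w_q$.

Using the shortcut, followed if necessary by $(h_c,v_{k+1})$, each of these nodes can be reached with length at most $D_q+s+4$. This is smaller, because $s\le w_q$ and $w_q\ge6$. ♦

In particular, the first hub to enter a partial shortest path tree enters through the shortcut. Until then, none of $v_{q+1},\dots,v_{k+1}$ is in the tree.

We say that a call *exposes* the shortcut if two conditions hold. First, its answer differs from the answer in the reference network. Second, its finite prices can be completed so as to satisfy (i) on all arcs entering $h_c,v_{q+1},\dots,v_{k+1}$. Only a call at $h_c$ can expose the shortcut.

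**Lemma 3.1-** *A fixed call exposes the shortcut of $F(k,p)$ with probability at most $2/(kp)$.*

Proof:

Consider a call with vector $x$ at a hub. This hub is $h_c$ with probability $1/p$, and we condition on that event. Let $j$ be the largest index such that $x(v_j)$ is finite. If there is no such index, the answer cannot change.

If the answer changes, then $x(v_q)$ is finite and the shortcut attains the minimum. Hence $q\le j$. The case $q=j$ has probability at most $1/k$. If $q<j$, minimality gives

$$x(v_q)+s\le x(v_j)+4w_j .$$

On the other hand, summing (i) along the path $v_q,h_c,v_{k+1},v_k,\dots,v_j$, whose length is $s$, gives

$$x(v_j)\le x(v_q)+s .$$

For a given $q<j$, the integer $s$ must therefore lie in a fixed interval of length $4w_j$. This has probability at most $5w_j/w_q=5\cdot6^{q-j}$. Altogether, the probability of exposure is at most

$$\frac1{kp}\Big(1+\sum_{q<j}5\cdot6^{q-j}\Big)\le\frac2{kp}.\qquad ♦$$

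**Theorem 3.1-** *Run any randomised algorithm on $F(k,p)$. The probability that it builds a shortest path tree, makes only admissible calls, and makes at most $\tau$ calls at hubs, is at most $(2\tau+1)/(kp)$.*

Proof:

Following Yao (1977), it is enough to prove the bound for each fixed outcome of the algorithm's random choices. Run the resulting deterministic algorithm on the reference network. Stop it when it first links a hub or attempts its $(\tau+1)$-th call at a hub. This *reference run* does not depend on $q,c,s$.

Now suppose that the run on $F(k,p)$ has the three stated properties. If it receives the reference answers until it first links a hub, then the reference run links that hub through the same arc. By Property 3.1 this fixed arc is the shortcut, an event of probability at most $1/(kp)$.

Otherwise, consider the first call whose answer differs. It is one of the at most $\tau$ hub calls of the reference run. It is admissible, and it is made while $h_c,v_{q+1},\dots,v_{k+1}$ are all outside $T$. It therefore exposes the shortcut. By Lemma 3.1, this case has probability at most $2\tau/(kp)$. ♦

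**Corollary 3.1-** *For integer lengths of $O(n)$ bits, algorithms restricted to admissible calls need $\Omega(m)$ calls in the worst case, for every order of magnitude of $m$ from $n$ to $n^2$. They need $\Omega(n)$ sweeps even on outerplanar networks.*

Proof:

Success with probability $2/3$ requires $\tau\ge kp/3-1/2$. For $n\ge4$ we have $kp\ge n-2\ge2$, and so $m\le4kp$. As $p$ runs from $1$ to $\lfloor(n-1)/2\rfloor$, with $k=n-1-p$, the number of arcs grows from $3n-4$ to more than $n^2/4$, by a factor of at most two at each step.

For $p=1$, the underlying graph is a path together with one node adjacent to all its nodes, and so it is outerplanar. Each sweep contains exactly one hub call, and $kp=n-2$. ♦

Consequently, no update computed from the answers to *bordermin* and *externalmin* can guarantee $o(n)$ iterations while keeping these calls admissible. For shorter lengths, the choice $k\le n/2$ gives a bound of $\Omega(n\log C)$ calls with largest length $C=4\cdot6^k$.

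## 4. Tight bounds for synchronous algorithms

We now allow arbitrary vectors $x$ and count sweeps. A price which is too low is no longer forbidden. Instead, we arrange that a node with such a price hides the arcs leaving the other nodes. The use of separated scales to limit what one round reveals is familiar from lower bounds in convex optimisation (Nemirovski, 1994).

Let $n\ge3$ and $K=3n^4$. Let $v_1=r$, and let $v_2,\dots,v_n$ be a uniformly random ordering of the other nodes. Independently, for $i=1,\dots,n$, choose $s_i$ uniformly in $\{1,\dots,K^{n+1-i}\}$, and put $g_i=2K^{n-i}$. The network $W(n)$ is the complete directed graph with lengths

$$l(v_i,u)=\begin{cases}s_i,&\text{if } i<n\text{ and }u=v_{i+1},\\ s_i+g_i,&\text{otherwise.}\end{cases}$$

These are positive integers of $O(n\log n)$ bits.

**Property 4.1-** *The only shortest path tree of $W(n)$ is the path $v_1,\dots,v_n$.*

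Proof:

Give price $s_1+\dots+s_{j-1}$ to $v_j$. The path arcs are tight. Every other arc satisfies (i) strictly, since lengths are positive and $s_{i+1}+\dots+s_n<g_i$. ♦

We compare the real run of a deterministic algorithm with a *simulated run*. In the simulation, all indices $1,\dots,n$ are initially *closed*. When a sweep with vector $x$ is requested, the *level* of index $i$ is

$$\lambda_i=x(v_i)+s_i .$$

The two closed indices with the smallest finite levels are *opened*, ties being broken by index. If fewer than two closed indices have finite levels, all those which do are opened. The sweep is then answered using only the arcs which leave nodes with open indices.

A *collision* occurs at a sweep if two indices $i<j$, both closed before that sweep, have finite levels with $|\lambda_i-\lambda_j|\le g_i$.

**Lemma 4.1-** *If the simulated run has no collision, it coincides with the real run.*

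Proof:

Consider a sweep after which an index $j$ of finite level is still closed, and an arc $(v_j,u)$. Two indices were opened at this sweep, and at least one of them, say $i$, has $v_i\ne u$. Since $\lambda_i\le\lambda_j$ and there is no collision, we have $\lambda_j-\lambda_i>g_{\min\{i,j\}}\ge g_i$. Thus

$$x(v_i)+l(v_i,u)\le\lambda_i+g_i<\lambda_j\le x(v_j)+l(v_j,u).$$

No arc omitted by the simulation attains a finite minimum, so all its answers are correct. ♦

For each $i$, let $R_i$ be the variant of the simulation in which index $i$ is ignored when choosing the indices to open. The run $R_i$ does not depend on $s_i$. Moreover, the simulated run agrees with $R_i$ as long as $i$ remains closed. In particular, they request the same vector at every sweep before which $i$ is closed.

**Lemma 4.2-** *A simulated run with at most $n$ sweeps has a collision with probability at most $5/(6n)$.*

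Proof:

Fix a sweep number and indices $i<j$. Condition on the ordering and on all the $s_a$ with $a\ne i$. This fixes the vector $x$, if any, which $R_i$ requests at that sweep.

A collision between $i$ and $j$ at that sweep requires $s_i$ to be within $g_i$ of the fixed number $x(v_j)+s_j-x(v_i)$. The probability of this is at most

$$\frac{2g_i+1}{K^{n+1-i}}\le\frac5K .$$

There are at most $n^3/2$ choices of the sweep and the pair. ♦

**Theorem 4.1-** *Run on $W(n)$ any randomised algorithm which makes at most $\tau$ sweeps, with arbitrary vectors.*

*a) If $2\tau+2\le n$, it returns the correct distances of all of $v_1,\dots,v_{2\tau+2}$ with probability less than $1/n$. In particular, SPT requires at least $(n-1)/2$ sweeps.*

*b) If $\tau\le n/7$, the probability that it returns the correct tree, even without the distances, tends to zero as $n$ grows.*

Proof:

Fix the random choices of the algorithm. By Lemmas 4.1 and 4.2, its success probability exceeds that of the simulated run by at most $5/(6n)$.

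a) At most $2\tau$ indices are opened, so some $i\le2\tau+1$ is closed at the end. The output is then that of $R_i$. If it is correct, the difference between the values which $R_i$ assigns to $v_{i+1}$ and $v_i$ equals $s_i$. For fixed $i$ this has probability at most $K^{-(n+1-i)}$, because $R_i$ does not depend on $s_i$. The sum over $i\le n-1$ is at most $2/K^2<1/(6n)$.

b) Condition on $s_1,\dots,s_n$. The simulated output is determined by the triples $(i,v_i,v_{i+1})$ of the opened indices, in their order of opening, where we set $v_{n+1}=v_n$. The number of triples produced at each sweep is determined by the earlier triples. There are thus at most $n^{6\tau}$ possible outputs. By Property 4.1, each is correct for at most one of the $(n-1)!$ orderings. Finally, $n^{6n/7}/(n-1)!$ tends to zero. ♦

Part a) also shows that omitting the calls at tree nodes does not help. After $\lfloor n/4\rfloor$ sweeps, a partial shortest path tree with prices satisfying (ii) has at most $n/2+1$ nodes with high probability. By then, $\Omega(n^2)$ calls have been made at nodes outside it.

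If loops are allowed, as in a general min-plus matrix, the bound becomes exact. Give the loop at $v_i$ length $s_i+g_i$. Lemma 4.1 then holds when only one index is opened per sweep, and the proof of a) shows that $n-1$ sweeps are necessary. The Bellman–Ford iteration attains this number.

For sparse networks, infeasible prices do help. Let $\mu=m-n+1$. Put $\kappa=\lfloor\log_2\sqrt\mu\rfloor$ if $\mu\ge1$, and $\kappa=0$ otherwise. The following algorithm stores every returned arc in a subgraph $H$. It first samples arcs and then adds violated constraints, in the spirit of Clarkson (1995).

*Algorithm Sample_Correct*

1. Make one sweep with $x=0$.
2. For $a=1,\dots,\kappa-1$, make $2^{a+1}(\kappa-a)$ sweeps. In each of them, set every $x(i)$ independently to $0$ with probability $2^{-a}$, and to $+\infty$ otherwise.
3. Let $x$ be the vector of distances from $r$ in $H$, and make a sweep with $x$. If $\gamma_j\ge x(j)$ for all $j$, return $x$ and a shortest path tree of $H$. Otherwise repeat this step.

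**Theorem 4.2-** *Sample_Correct solves SPT with at most $6\sqrt\mu+2$ sweeps in expectation. For $\mu\ge4$, every randomised algorithm needs at least $\lfloor\sqrt\mu\rfloor/2$ sweeps on some network with $n$ nodes, $m$ arcs and positive integer lengths of $O(n\log n)$ bits.*

Proof:

At termination, $x$ satisfies (i). It is finite, since $x(r)=0$ and all nodes are reachable. The returned tree satisfies (ii), so the output is correct.

Fix a shortest path tree $T^*$, and call an arc of $T^*$ *missing* if it is not in $H$ after step 2. Let $Z$ be the number of missing arcs. We claim that, after $a$ sweeps of step 3, every node whose path in $T^*$ has at most $a$ missing arcs has its true distance in $H$.

This is clear for $a=0$. For a path with $a\ge1$ missing arcs, let $(i,j)$ be the last one. By induction, $x(i)=d(i)$ at the $a$-th sweep. The arc returned at $j$ therefore gives $j$ distance $d(j)$ in $H$, and the rest of the path is already in $H$. This proves the claim, so step 3 makes at most $Z+1$ sweeps.

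Consider an arc of $T^*$ whose head has in-degree $\Delta$. If $\Delta=1$, step 1 finds it. Otherwise, let $a=\lceil\log_2\Delta\rceil$. In a sweep with parameter $a$, it is the only arc of its backward star with a finite tail price with probability

$$2^{-a}(1-2^{-a})^{\Delta-1}\ge2^{-a}/e .$$

For $a<\kappa$, it is therefore missing with probability at most $e^{-2(\kappa-a)/e}\le2^{a-\kappa}$. The bound $2^{a-\kappa}$ is trivial for $a\ge\kappa$. Since $2^a\le2(\Delta-1)$, summing over the nodes other than $r$ gives $E[Z]\le2\mu/2^\kappa$.

Step 2 makes at most $4\cdot2^\kappa$ sweeps. For $\mu\ge1$ we have $\sqrt\mu/2\le2^\kappa\le\sqrt\mu$, so the expected total is at most

$$2+4\cdot2^\kappa+2\mu/2^\kappa\le2+6\sqrt\mu .$$

For $\mu=0$, two sweeps are made.

For the lower bound, take $W(n')$ with $n'=\lfloor\sqrt\mu\rfloor+1$, and attach each of the other $n-n'$ nodes by an arc of length one from $r$. This uses $(n'-1)^2+n-1\le m$ arcs. Add arcs of a fixed length, larger than any possible distance, until there are $m$. All the added arcs are known, so a sweep of this network can be simulated by one sweep of $W(n')$. Theorem 4.1 now applies. ♦

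## 5. An algorithm with a nearly linear number of calls

We finally allow individual calls with arbitrary vectors. Using the initial feasible prices, we may pass to reduced lengths and assume $l\ge0$. A call for the reduced lengths is just an ordinary call with a shifted vector.

It is convenient to remove ties first. Replace $l(i,j)$ by the pair $(l(i,j),3^{ni+j})$, where pairs are added componentwise and compared lexicographically. A shortest path tree for these *perturbed lengths* is also one for the original lengths.

**Property 5.1-** *Two multisets of arcs, with multiplicities at most two and with equal perturbed length, coincide. Moreover, a call for the perturbed lengths, with pairs as finite prices, can be simulated by $O(\log n)$ ordinary calls.*

Proof:

The first statement follows from the uniqueness of expansions in base three. For the second, let the call be at $j$, with $x=(x_1,x_2)$. One ordinary call with $x_1$ gives the minimum $\gamma$ of the first components. Assume that it is finite.

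Sort the nodes of finite price by $x_2(i)+3^{ni+j}$, and then by $i$. The required tail is the first node in this order with $(i,j)\in A$ and $x_1(i)+l(i,j)=\gamma$. One call tests whether a prefix of the order contains such a node, so binary search finds it. ♦

Until Theorem 5.1, lengths and calls are the perturbed ones. Shortest paths are now unique, and we denote by $P(u,t)$ the one from $u$ to $t$.

The algorithm, called *Random_Target*, starts with $N_T=\{r\}$ and $\pi=0$, and considers the nodes $t\ne r$ in uniformly random order. If $t$ is not yet in the tree, it runs Dijkstra's algorithm backwards from $t$ until a tree node is selected. The search uses the reduced lengths $\bar l(i,j)=l(i,j)+\pi(i)-\pi(j)$. Let $Q$ be the set of nodes scanned in this search, and let $\rho$ denote reduced distance to $t$. For $B\subseteq Q$ and $i\notin Q$, put

$$key_B(i)=\min\{\bar l(i,j)+\rho(j):j\in B,\ (i,j)\in A\}.$$

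Nodes are always compared by key, with ties broken in favour of the smaller node.

*Typical iteration of Random_Target* (for $t\notin N_T$)

```
Q := ∅;  w := t;  ρ(t) := 0;
repeat
    Q := Q ∪ {w};
    w := the node outside Q with the smallest key_Q;
    ρ(w) := key_Q(w)
until w ∈ N_T;
for each u ∈ Q do π(u) := π(u) + ρ(w) − ρ(u);
link to T the path found from w to t.
```

The price update is that of the successive shortest path method (Edmonds&Karp, 1972). To bound the total size of the searches, we count records in a random order, as in the least-element lists of Cohen (1997).

**Lemma 5.1-** *Random_Target maintains (i) and (ii) and solves SPT. The expected sum of the final sizes of $Q$ over all iterations is $O(n\log n)$.*

Proof:

Put $f_t(u)=d(t)-d(u,t)$, with value $-\infty$ if $u$ cannot reach $t$. By the triangle inequality, $f_t$ satisfies (i) and $f_t\le d$, with equality exactly on $P(r,t)$.

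We show by induction that $\pi$ is the maximum of $0$ and the functions $f_t$ of the targets considered so far, and that $T$ is the union of their paths $P(r,t)$. This implies that $\pi$ is feasible and that $\pi=d$ on $N_T$.

If $t$ is already in $T$, feasibility gives $\pi(u)\ge\pi(t)-d(u,t)=f_t(u)$, and nothing has to change. Otherwise, $\rho(u)=d(u,t)+\pi(u)-\pi(t)$, and hence

$$\rho(r)-\rho(u)=f_t(u)-\pi(u).\tag{1}$$

For a tree node $u$, the right-hand side is at most zero, with equality exactly when $u$ lies on $P(r,t)$. The first tree node $w$ selected by the search thus lies on $P(r,t)$, and $\rho(w)=\rho(r)$. The nodes of $Q$ have $\rho\le\rho(r)$, and all the others have $\rho\ge\rho(r)$. By (1), the update replaces $\pi$ with $\max\{\pi,f_t\}$. The links complete $P(r,t)$, which proves the induction step.

Now let $u\in Q$, and let $t'$ be an earlier target. Before the update, (1) gives $f_t(u)\ge\pi(u)\ge f_{t'}(u)$. Suppose that $f_t(u)=f_{t'}(u)$. Then

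$$d(r,t)+d(u,t')=d(r,t')+d(u,t).$$

By Property 5.1, the two shortest paths on the left have the same multiset of arcs as the two on the right. The arc of $P(r,t)$ which leaves $w$ is not yet in $T$, whereas all of $P(r,t')$ is. That arc must therefore belong to $P(u,t)$. But every node of $P(u,t)$ is in $Q$, and $w$ is not, a contradiction.

Thus $u$ is scanned for the $a$-th target only if that target gives the strict maximum of $f_t(u)$ among the first $a$ targets. This has probability at most $1/a$. Summing over $a$ and $u$ completes the proof. ♦

It remains to select the nodes of a search with few calls. Keeping only the best arc into each node of $Q$ is not enough: these arcs may all have the same tail, and they would all have to be replaced when that tail is scanned. We therefore prepare several selections at once.

For a set $B\subseteq Q$ of size $b$, its *shortlist* consists of the $b$ nodes outside $Q$ with the smallest finite values of $key_B$, or of all nodes with finite values if there are fewer than $b$. Each entry records the key and the arc attaining it. This arc is unique, since different arcs leaving a node outside $Q$ give different simple paths to $t$.

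**Lemma 5.2-** *The shortlist of a set of $b$ scanned nodes can be computed with $O(b\log n)$ calls in expectation.*

Proof:

Process the nodes of $B$ in random order, and maintain the best $b$ entries for the part processed so far. A new node $j$ is handled by two operations, in this order. In both, unspecified entries of $x$ are $+\infty$.

*improve*$(j)$: Set $x(i)=\pi(i)-key(i)$ on the listed nodes, where $key(i)$ is the current key. Then

$$\bar l(i,j)+\rho(j)-key(i)=x(i)+l(i,j)+\rho(j)-\pi(j),$$

so a call at $j$ finds a listed node whose key decreases through $j$, if there is one. Update that entry, exclude its node, and repeat until a call gives no decrease.

*insert*$(j)$: Set $x(i)=\pi(i)$ on the unlisted nodes outside $Q$. Repeated calls, each excluding the tails already returned, enumerate their arcs into $j$ in increasing order of $\bar l(i,j)+\rho(j)$. Insert the returned node if the list has fewer than $b$ entries. If the list is full, insert it only if it precedes the last entry, which is then dropped. Stop at the first call which gives no insertion.

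An unlisted node either had an infinite key or came after $b$ listed nodes, whose keys can only decrease. It can therefore enter the new list only through $j$, and the two operations produce the correct list.

Let $y$ be the number of entries of the new list whose arc enters $j$. An entry added by *insert*$(j)$ is not dropped during that operation, since the candidates arrive in increasing order. An entry changed by *improve*$(j)$ either survives or is dropped by one of these insertions. There are thus at most $2y$ successful calls, and two unsuccessful ones.

We now use backwards analysis (Seidel, 1993). Condition on the set of the first $a$ processed nodes. This fixes the list, including its arcs, and each of these nodes is equally likely to have been processed last. Hence $E[y]\le b/a$. The expected number of calls is at most $\sum_{a=1}^b(2+2b/a)=O(b\log n)$. ♦

The shortlists are combined by the logarithmic method of Bentley and Saxe (1980). Eppstein (1995) used this method to maintain closest pairs with nearest neighbour queries on both sides. Lemma 5.2 lets us work with calls at the heads of the arcs only.

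**Theorem 5.1-** *Given real lengths and a feasible price vector, Random_Target can be implemented so that it always solves SPT and makes $O(n\log^4n)$ ordinary calls in expectation.*

Proof:

Whenever $|Q|$ reaches a value $z$, let $b$ be the largest power of two dividing $z$. Form a *block* from the last $b$ scanned nodes, discard the earlier blocks contained in it, and compute its shortlist. The current blocks partition $Q$ according to the binary expansion of $|Q|$.

The block $B$ formed at size $z$ is discarded when $|Q|$ reaches $z+b$. While it is current, at most $b-1$ of its listed nodes enter $Q$. Its shortlist therefore still contains the node outside $Q$ with the smallest finite $key_B$, if such a node exists. Comparing the current shortlists selects $w$ without further calls.

The sizes of all blocks formed in one search sum to $O(|Q|\log n)$. By Lemma 5.2, the search makes $O(|Q|\log^2n)$ perturbed calls in expectation. The sets $Q$ depend only on the order of the targets, and not on the random orders used inside the blocks. Lemma 5.1 thus gives $O(n\log^3n)$ perturbed calls in all, and Property 5.1 gives the stated bound. ♦

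This bound is optimal up to the logarithmic factors, since each node other than the root must be called at least once to determine its distance. Observe also that *Random_Target* is a dual ascent algorithm in the usual sense: its prices are feasible, they never decrease, and they are tight on a growing tree. Only the calls in *improve* may fail to be admissible. By Corollary 3.1, an algorithm which gives up all such calls needs $\Omega(n^2)$ calls on dense networks.

We have not determined the complexity of admissible calls or of sweeps for polynomially bounded lengths. Nor have we determined the number of sweeps needed when minima over forward stars are also available, since such minima reveal the hidden arcs of both our constructions.
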